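\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Mb}{\overline{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Trial}{\mathrm{Trial}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Universal and Parameter-free\\ Gradient Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Wu, Ouyang, Zhang, and Luo for their Parameter-Free Universal Gradient Sliding (PFUGS) algorithm. For convex $f$ with $(M_\nu,\nu)$-H\"older subgradients and convex $L$-smooth $g$, the theorem states that PFUGS minimizes $f+g$ to accuracy $\varepsilon$ using $\cO((M_\nu/\varepsilon)^{2/(1+3\nu)})$ subgradients of $f$ and $\cO((L/\varepsilon)^{1/2})$ gradients of $g$. We keep the algorithm and the hypotheses unchanged. The proof assigns a length to each outer trial, bounds the inner work by a fixed multiple of that length, and adds up the lengths. It also lowers the constants and removes the logarithmic terms of the original bound.
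\end{abstract}

\noindent\textbf{Key words.} gradient sliding, parameter-free method, backtracking linesearch, oracle complexity

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C06, 49M37

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=f(x)+g(x),
\end{equation}
in which $X\subseteq\mathbb{R}^n$ is closed and convex, $f,g:\mathbb{R}^n\to\mathbb{R}$ are convex, and $g$ is differentiable. For a convex function $\phi$ and a subgradient $\phi'(y)$, write $E_\phi(y,x):=\phi(x)-\phi(y)-\langle\phi'(y),x-y\rangle$. We fix an arbitrary norm and suppose that
\begin{equation}\label{eq:smooth}
E_f(y,x)\le\tfrac{M_\nu}{1+\nu}\|x-y\|^{1+\nu},\qquad
E_g(y,x)\le\tfrac L2\|x-y\|^2
\end{equation}
for all $x,y$ and all subgradients. The numbers $\nu\in[0,1]$ and $M_\nu,L>0$ are unknown. Distances are measured by the Bregman divergence $V:=E_\omega$ of a differentiable function $\omega$ with $V(y,x)\ge\frac12\|x-y\|^2$ on $X$. Let $x_0\in X$ be the starting point, let $x^*$ solve \eqref{eq:problem}, and put $V^*:=V(x_0,x^*)$. An $\varepsilon$-solution is a point $x\in X$ with $F(x)-F(x^*)\le\varepsilon$.

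Gradient sliding methods query each summand only as often as its own regularity requires. They freeze a linearization of $g$ and take many steps on $f$ before refreshing it. Lan \cite{lan2016} introduced the technique for $\nu=0$, and Lan and Ouyang \cite{lanouyang} treated $\nu=1$ by nesting two accelerated loops. These methods are tuned with the problem constants, as is the recent scheme of Nguyen and Gasnikov \cite{nguyen} for several H\"older components. Nesterov's universal method \cite{nesterov2015} needs no such constants and applies to sums \cite{grimmer}, but it queries all summands equally often. Ouyang and Squires \cite{squires} combined universality with sliding in a conditional gradient method for a single H\"older function.

Wu, Ouyang, Zhang, and Luo \cite{wu} obtained separate counts with the constants of both functions unknown. Set
\begin{equation}\label{eq:constants}
\Mb:=\Big(\frac{1-\nu}{(1+\nu)\varepsilon}\Big)^{\frac{1-\nu}{1+\nu}}M_\nu^{\frac2{1+\nu}},\qquad
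\rho:=\frac{1+\nu}{1+3\nu}\in[\tfrac12,1],\qquad
Q_f:=\frac{\Mb V^*}{\varepsilon},\qquad Q_g:=\frac{LV^*}{\varepsilon},
\end{equation}
with $0^0=1$. They assume that $L\le\Mb$, so that $f$ is the harder summand, and we make the same assumption throughout. Their main result \cite[Theorem~5.4]{wu} is that their algorithm PFUGS produces an $\varepsilon$-solution within
\begin{equation}\label{eq:old}
(4\sqrt2+3)\sqrt{Q_g}\ \text{ evaluations of }\nabla g
\qquad\text{and}\qquad
DQ_f^{\rho}+R\ \text{ evaluations of }f',
\end{equation}
where $D=(32+16\sqrt2)(1+\sqrt5)^{2\rho-1}2^\rho$ and
\[
R=\Big[(4\sqrt2+3)\sqrt{Q_g}+\log_2(8Q_f)\Big]\,
\frac{13+3\nu+(2+2\nu)\log_2Q_f+(1-\nu)\log_2Q_g}{1+3\nu}.
\]
We know of no other proof of this result.

\subsection{Difficulties in the analysis and our contributions}
The hard part of \eqref{eq:old} is the count for $f'$. The inner linesearch has a tolerance that changes at every step, so the estimate it must reach keeps moving. In addition, each rejected outer trial discards a whole inner loop. The proof in \cite{wu} follows the moving estimate through both loops. It uses a nine-part lemma on the stepsize recursion, telescopes fractional powers of the weights at each level, and counts the failed linesearch steps separately; see \cite[Propositions 4.1, 4.7, 4.8, 5.1 and Lemmas 4.2, 4.10, 5.2, 5.3]{wu}.

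We replace these results by two observations. First, one identity eliminates the tolerance from the inner test. It shows that, until the desired accuracy is reached, the test can fail only below a \emph{single} threshold $K^2$. The inner loop may therefore be counted as if $f$ were $K^2$-smooth. An outer trial with Lipschitz estimate $\ell$ then costs $\cO(Kh)$ subgradients, failed steps included, where $h:=\ell^{-1/2}$ is what we call its \emph{length}. Second, the total length of all trials is $\cO(\sqrt{V^*/\varepsilon})$, by an argument in which $\nu$ plays no role. The product of the two estimates is the bound for $f'$, and the term $R$ never arises.

The other ingredients are known. The algorithm, and the idea of summing rejected trials as a geometric series, come from \cite{wu}. Proposition~\ref{prop:descent} is the sliding inequality of \cite{lanouyang,wu} in a more convenient normalization. Cumulative weights and the growth of their square roots are standard tools for accelerated methods \cite{nesterov2013,nesterov2015}. We prove everything that we use.

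\subsection{Organization and main results}
Section~\ref{sec:prelim} states PFUGS in terms of cumulative weights and recalls three elementary inequalities. Section~\ref{sec:convergence} bounds the error of an accepted trial. Section~\ref{sec:complexity} proves the main result, Theorem~\ref{thm:main}, which replaces the two bounds in \eqref{eq:old} by
\[
\max\big\{1,\,6\sqrt{2Q_g}\big\}\qquad\text{and}\qquad\max\big\{1,\,19(16Q_f)^\rho\big\}.
\]
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} checks that our notation describes the same iterates as \cite{wu}.

\section{Preliminary: PFUGS in cumulative weights}\label{sec:prelim}
A \emph{state} is a triple $(A,x,z)$ consisting of a weight $A\ge0$, an approximate solution $x\in X$, and a prox-center $z\in X$. A \emph{trial} (Algorithm~\ref{alg:trial}) takes a state and an estimate $\ell$ of $L$, proposes a new state, and is either accepted or rejected. Algorithm~\ref{alg:main} decides which trials to run. As in \cite{wu}, it takes a number $\mu_0\in(0,L]$ as input. Any positive quotient $2E_g(y,x)/\|x-y\|^2$ will do.

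\begin{algorithm}[ht]
\caption{Main procedure of PFUGS \cite{wu}}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $x_0\in X$, $\varepsilon>0$, $\mu_0\in(0,L]$. Put $S_0=(0,x_0,x_0)$.
\State \emph{Start-up.} For $\ell=\mu_0,2\mu_0,4\mu_0,\dots$ run $\Trial(S_0,\ell)$, abandoning it as soon as \eqref{eq:ftest} or \eqref{eq:gtest} fails. Stop at the first accepted trial and let $S$ be its output.
\State \emph{Phase I.} While $\Trial(S_0,\ell/2)$ is accepted, let $S$ be its output and halve $\ell$.
\State \emph{Phase II.} Repeatedly run $\Trial(S,\ell)$. If it is accepted, replace $S$ by its output. If it is rejected, double $\ell$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine $\Trial((A,x,z),\ell)$}\label{alg:trial}
\begin{algorithmic}[1]
\State Let $b>0$ solve $\ell b^2=A+b$. Put $B=A+b$, $P(u)=(Ax+bu)/B$, and $y=P(z)$.
\State Set $\Lambda_0=0$, $x^0=x$, $z^0=z$, $\mu=\mu_0$, and $t=1$.
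\State Set $\mu\gets\max\{\mu,\ \ell/(1-\Lambda_{t-1})^2\}$.\label{line:clip}
\State Let $\lambda_t>0$ solve $\mu\lambda_t^2=\ell(\Lambda_{t-1}+\lambda_t)$.\label{line:attempt} Put $\Lambda_t=\Lambda_{t-1}+\lambda_t$, $\theta_t=b\lambda_t/(B\Lambda_t)$, and
\begin{align}
y^t&=\big(\Lambda_{t-1}x^{t-1}+\lambda_tP(z^{t-1})\big)/\Lambda_t,\notag\\
z^t&=\argmin_{u\in X}\ b\lambda_t\langle\nabla g(y)+f'(y^t),u\rangle+\lambda_tV(z,u)+(1+\Lambda_{t-1})V(z^{t-1},u),\label{eq:prox}\\
x^t&=\big(\Lambda_{t-1}x^{t-1}+\lambda_tP(z^{t})\big)/\Lambda_t.\notag
\end{align}
\State Double $\mu$ and return to line~\ref{line:attempt} unless
\begin{equation}\label{eq:ftest}
E_f(y^t,x^t)\le\tfrac\mu2\|x^t-y^t\|^2+\tfrac12\theta_t\varepsilon.
\end{equation}
\State If $\Lambda_t<1$, increase $t$ by one and return to line~\ref{line:clip}.
\State Put $m=t$ and output $(B,x^m,z^m)$. The trial is \emph{accepted} if
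\begin{equation}\label{eq:gtest}
E_g(y,x^m)\le\tfrac\ell2\|x^m-y\|^2.
\end{equation}
\end{algorithmic}
\end{algorithm}

We call each execution of line~\ref{line:attempt} of Algorithm~\ref{alg:trial} an \emph{attempt}. It is a \emph{step} if it satisfies \eqref{eq:ftest} and a \emph{failure} otherwise. The function $\lambda\mapsto\ell(\Lambda_{t-1}+\lambda)/\lambda^2$ is strictly decreasing, so line~\ref{line:clip} ensures that in every attempt
\begin{equation}\label{eq:landing}
\Lambda_t\le1,\quad\text{with equality exactly when }\mu=\ell/(1-\Lambda_{t-1})^2.
\end{equation}
Since $\ell b^2=B$ and $\mu\lambda_t^2=\ell\Lambda_t$, every attempt also satisfies
\begin{equation}\label{eq:identity}
\mu B\Lambda_t\theta_t^2=1.
\end{equation}

An attempt costs one evaluation of $f'$, and a trial costs one evaluation of $\nabla g$. As in \cite{wu}, values at $x_0$ are reused. A start-up trial has $\mu=\ell$ and $\lambda_1=\theta_1=1$, so it consists of one attempt with $y=y^1=x_0$. The whole start-up therefore uses only $f'(x_0)$ and $\nabla g(x_0)$. Phase~I has $y=x_0$ and needs no further gradient of $g$.

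The next lemma collects the standard facts that we need. Part (b) is the three-point inequality \cite[Lemma~3.5]{lanbook}, and part (c) is due to Nesterov \cite[Lemma~2]{nesterov2015}.

\begin{lemma}\label{lem:standard}
\textup{(a)} If $\phi$ is convex, $\alpha\ge0$, $\beta>0$, and $(\alpha+\beta)x^+=\alpha x+\beta v$, then for all $y,u$,
\[
(\alpha+\beta)\phi(x^+)-\alpha\phi(x)-\beta\phi(u)\le\beta\langle\phi'(y),v-u\rangle+(\alpha+\beta)E_\phi(y,x^+).
\]
\textup{(b)} If $\alpha,\beta\ge0$ and $z^+$ minimizes $\psi:=\langle\xi,\cdot\rangle+\alpha V(v,\cdot)+\beta V(w,\cdot)$ over $X$, then $\psi(z^+)+(\alpha+\beta)V(z^+,u)\le\psi(u)$ for all $u\in X$.

\smallskip\noindent
\textup{(c)} For all $\theta>0$ and all $x,y$, we have $E_f(y,x)\le\frac12\Mb\theta^{1/\rho-2}\|x-y\|^2+\frac12\theta\varepsilon$.
\end{lemma}

\begin{proof}
In (a), the right side minus the left side equals $\alpha E_\phi(y,x)+\beta E_\phi(y,u)\ge0$.

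In (b), the function $\psi-(\alpha+\beta)\omega$ is affine. Hence $\psi(u)-\psi(z^+)-(\alpha+\beta)V(z^+,u)=\langle\nabla\psi(z^+),u-z^+\rangle$, which is nonnegative by the optimality of $z^+$.

For $\nu=1$, part (c) is \eqref{eq:smooth}. For $\nu<1$, note that $1/\rho-2=-\frac{1-\nu}{1+\nu}$. By the arithmetic--geometric mean inequality with weights $(1\pm\nu)/2$, the right side of (c) is at least
\[
\Big(\frac{\Mb\theta^{1/\rho-2}\|x-y\|^2}{1+\nu}\Big)^{\frac{1+\nu}2}\Big(\frac{\theta\varepsilon}{1-\nu}\Big)^{\frac{1-\nu}2}=\frac{M_\nu}{1+\nu}\|x-y\|^{1+\nu}.\qedhere
\]
\end{proof}

\section{Convergence analysis of PFUGS}\label{sec:convergence}
The accuracy of an accepted trial is controlled by its weight $B$ alone.

\begin{proposition}\label{prop:descent}
The output $(B,x^m,z^m)$ of every trial accepted in Algorithm~\ref{alg:main} satisfies
$F(x^m)-F(x^*)\le\varepsilon/2+2V^*/B$.
\end{proposition}

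\begin{proof}
The potential $\Phi(A,x,z):=A\,(F(x)-F(x^*)-\varepsilon/2)+2V(z,x^*)$ equals $2V^*$ at $S_0$. It suffices to show that an accepted trial does not increase it. All sums below run over the steps $t=1,\dots,m$, and $\sum_t\lambda_t=1$ by \eqref{eq:landing}.

We begin with $f$. Since $x^t-y^t=\theta_t(z^t-z^{t-1})$, the test \eqref{eq:ftest} and the identity \eqref{eq:identity} give $B\Lambda_tE_f(y^t,x^t)\le V(z^{t-1},z^t)+b\lambda_t\varepsilon/2$. Apply Lemma~\ref{lem:standard}(a) to the definition of $x^t$, with $\alpha=B\Lambda_{t-1}$, $\beta=B\lambda_t$, and $u=P(x^*)$, and sum over $t$. As $Bf(P(x^*))\le Af(x)+bf(x^*)$, we obtain
\begin{equation}\label{eq:fpart}
Bf(x^m)-Af(x)-bf(x^*)\le\sum_t\Big[b\lambda_t\langle f'(y^t),z^t-x^*\rangle+V(z^{t-1},z^t)\Big]+\frac{b\varepsilon}2.
\end{equation}

Next consider $g$. Because $P$ is affine, $x^m=P(\bar z)$ with $\bar z:=\sum_t\lambda_tz^t$. The test \eqref{eq:gtest}, the relation $\ell b^2=B$, and Jensen's inequality give $BE_g(y,x^m)\le\frac12\|\bar z-z\|^2\le\sum_t\lambda_tV(z,z^t)$. Lemma~\ref{lem:standard}(a) with $\alpha=A$ and $\beta=b$ now yields
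\begin{equation}\label{eq:gpart}
Bg(x^m)-Ag(x)-bg(x^*)\le\sum_t\Big[b\lambda_t\langle\nabla g(y),z^t-x^*\rangle+\lambda_tV(z,z^t)\Big].
\end{equation}

By Lemma~\ref{lem:standard}(b) applied to \eqref{eq:prox}, the $t$-th brackets of \eqref{eq:fpart} and \eqref{eq:gpart} add up to at most
\[
\lambda_tV(z,x^*)+(1+\Lambda_{t-1})V(z^{t-1},x^*)-(1+\Lambda_t)V(z^t,x^*).
\]
These terms sum to $2V(z,x^*)-2V(z^m,x^*)$. Adding \eqref{eq:fpart} and \eqref{eq:gpart} therefore gives $\Phi(B,x^m,z^m)\le\Phi(A,x,z)$.
\end{proof}

\section{Complexity of PFUGS}\label{sec:complexity}
Call $\sqrt A$ the \emph{time} of a state and $h:=\ell^{-1/2}$ the \emph{length} of a trial. From $b=h\sqrt B$ we get
\begin{equation}\label{eq:clock}
\sqrt B-\sqrt A=\frac{h\sqrt B}{\sqrt A+\sqrt B}\in[h/2,\,h],\qquad\text{and}\qquad\sqrt B=h\ \text{ if }A=0.
\end{equation}
Thus an accepted trial advances the time by about its length. We now show that the cost of any trial, accepted or not, is at most proportional to its length.

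\begin{proposition}\label{prop:cost}
Let $K>0$ satisfy $K^2\ge\max\{\mu_0,\ \ell/2,\ \Mb(\Mb B)^{2\rho-1}\}$ for a given trial. Then the trial ends after at most $4.4\,Kh$ attempts.
\end{proposition}

\begin{proof}
By \eqref{eq:landing} and \eqref{eq:identity}, every attempt has $\theta_t^{-2}\le\mu B$. If the attempt fails, Lemma~\ref{lem:standard}(c) gives $\mu<\Mb\theta_t^{1/\rho-2}\le\Mb(\mu B)^{1-1/(2\rho)}$. Solving for $\mu$, we find that
\begin{equation}\label{eq:threshold}
\text{every failure has}\quad\mu<\Mb(\Mb B)^{2\rho-1}\le K^2.
\end{equation}

Put $r:=\sqrt2Kh\ge1$. The value $\mu$ is at least $\ell$ in the first attempt, never decreases, and doubles after each failure. By \eqref{eq:threshold}, the number of failures is at most $\log_2(2K^2/\ell)=2\log_2r\le1.1\,r$.

Now consider a step with $\Lambda_t<1$. By \eqref{eq:landing}, its value of $\mu$ is not $\ell/(1-\Lambda_{t-1})^2$. So this value is $\mu_0$, or that of the previous step, or twice that of a failure. By induction it is at most $2K^2$, and hence $\lambda_t/\sqrt{\Lambda_t}=\sqrt{\ell/\mu}\ge1/r$. For such steps we therefore have
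\[
\sqrt{\Lambda_1}\ge\frac1r,\qquad\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\ge\frac{\lambda_t}{2\sqrt{\Lambda_t}}\ge\frac1{2r},
\]
so that $(t+1)/(2r)\le\sqrt{\Lambda_t}<1$. It follows that the trial has at most $2r$ steps, the last one included. The number of attempts is at most $3.1\,r\le4.4\,Kh$.
\end{proof}

It remains to add up the lengths.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:smooth} and $0<\mu_0\le L\le\Mb$. Then Algorithm~\ref{alg:main} produces an $\varepsilon$-solution after at most
\[
\max\Big\{1,\ 6\sqrt2\,\Big(\frac{LV^*}{\varepsilon}\Big)^{1/2}\Big\}
\qquad\text{and}\qquad
\max\Big\{1,\ 19\Big(\frac{16\,\Mb V^*}{\varepsilon}\Big)^{\frac{1+\nu}{1+3\nu}}\Big\}
\]
evaluations of $\nabla g$ and $f'$, respectively.
\end{theorem}

\begin{proof}
Put $T:=2\sqrt{V^*/\varepsilon}$, and call the first accepted trial with $\sqrt B\ge T$ the \emph{target}. By Proposition~\ref{prop:descent} it outputs an $\varepsilon$-solution, so we ignore all later trials.

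\emph{Range of $\ell$.} The test \eqref{eq:gtest} holds whenever $\ell\ge L$. In the start-up, \eqref{eq:ftest} holds whenever $\ell\ge\Mb$, by Lemma~\ref{lem:standard}(c) with $\theta=1$. Hence the start-up ends with $\ell\le2\Mb$, and Phase~I only lowers $\ell$. Each $\ell$ used in Phase~II is twice that of a rejected trial. Thus
\begin{equation}\label{eq:range}
\ell\le2\Mb\ \text{ in all trials},\qquad\ell<2L\ \text{ in Phase II}.
\end{equation}
This also shows that the target exists. Every trial is finite by Proposition~\ref{prop:cost}, and $\sqrt B=h$ grows geometrically in Phase~I. Phase~II has finitely many rejections, and each of its acceptances advances the time by at least $(8L)^{-1/2}$.

If the target belongs to the start-up, both counts equal $1$. Suppose it does not. We regard the accepted start-up trial as the first trial of Phase~I and omit the abandoned ones, which cost no additional evaluations.

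\emph{Total length.} Let $H<T$ be the length of the last accepted trial of Phase~I that precedes the target. The trials fall into three groups.
\begin{enumerate}
\item[(i)] The trials of Phase~I have distinct lengths among $\sqrt2H,\ H,\ H/\sqrt2,\dots$, which sum to at most $(2+2\sqrt2)H$.
\item[(ii)] Phase~II, if reached, begins at time $H$ with length $H$. If it has $j$ rejected trials, then these and the target have lengths $H,\ H/\sqrt2,\dots,2^{-j/2}H$, which sum to at most $(2+\sqrt2)H$.
\item[(iii)] The remaining trials of Phase~II are accepted and move the time from $H$ to a value below $T$. By \eqref{eq:clock}, their lengths sum to at most $2(T-H)$.
\end{enumerate}
The total length is therefore at most $(4+3\sqrt2)H+2(T-H)\le(4+3\sqrt2)T$.

\emph{Evaluations of $f'$.} By \eqref{eq:clock}, $\sqrt B\le\sqrt2H$ in Phase~I and $\sqrt B\le T+H$ in Phase~II. So $B\le4T^2$ in every trial. Define $K>0$ by
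\[
K^2:=\Mb\,(4\Mb T^2)^{2\rho-1},\qquad\text{that is,}\qquad KT=\tfrac12(16Q_f)^\rho.
\]
By \eqref{eq:range} we have $T^{-2}<H^{-2}\le2\Mb$, and so $K^2\ge\Mb\ge\max\{\mu_0,\ell/2\}$. Proposition~\ref{prop:cost} thus applies to every trial with this one value of $K$. The number of evaluations of $f'$ is at most $4.4\,(4+3\sqrt2)KT\le19(16Q_f)^\rho$.

\emph{Evaluations of $\nabla g$.} If Phase~II is not reached, only $\nabla g(x_0)$ is used. Otherwise the count is at most $k+j+2$, where $k$ is the number of trials in group (iii). The shortest length in Phase~II is $h_*:=2^{-j/2}H$. We have $kh_*\le2(T-H)$ by (iii), and $(j+2)h_*\le3H$ because $2^{j/2}\ge1+j/3$. Together with \eqref{eq:range}, this gives
\[
k+j+2\le3T/h_*\le3T\sqrt{2L}=6\sqrt{2Q_g}.\qedhere
\]
\end{proof}

We add three comments on Theorem~\ref{thm:main}. First, it recovers \eqref{eq:old} with its constants. Indeed, $6\sqrt2<4\sqrt2+3$, while $D/16^\rho$ increases with $\rho$ and equals $8+8\sqrt2>19$ at $\rho=\frac12$. If $Q_g\ge\frac18$, then $Q_f\ge\frac18$, $R>0$, and both maxima are attained by their second entries, so \eqref{eq:old} follows verbatim. For $Q_g<\frac18$ the expressions in \eqref{eq:old} cannot in general be taken literally: as $Q_g\to0$ the first tends to zero, and $R$ can be arbitrarily negative. The theorem covers this range too, and gives \eqref{eq:old} with $R$ deleted and each bound raised to at least $1$.

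Second, $Q_f^\rho\le\big(M_\nu(V^*)^{(1+\nu)/2}/\varepsilon\big)^{2/(1+3\nu)}$, so the count for $f'$ has the order stated in the abstract for every $\nu\in[0,1]$. For $\nu=1$, the bound of \cite{wu} contains an extra term of order $\sqrt{Q_g}\log Q_f$. It is removed there either by strengthening the assumption $L\le\Mb$ or by changing the algorithm when $\nu=1$ is known. Theorem~\ref{thm:main} shows that neither is needed.

Third, as in \cite{wu}, the theorem bounds the work done until an $\varepsilon$-solution is generated and does not provide a stopping test. The numbers $T$ and $K$ occur only in the analysis.

\section{Conclusion}\label{sec:conclusion}
The complexity of PFUGS follows from one potential inequality, the threshold \eqref{eq:threshold}, and a sum of lengths. The threshold lets us count the inner loop as in the smooth case, and failed inner attempts are charged to the same length as successful ones. The same accounting may be useful for parameter-free sliding with more than two components.

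\appendix
\section{Correspondence with the original notation}\label{sec:appendix}
We check that Algorithms~\ref{alg:main} and~\ref{alg:trial} restate \cite[Algorithms 4.1, 4.2, and 5.1]{wu}. The start-up and Phase~I form the outer iteration $k=1$ there, and Phase~II consists of the iterations $k\ge2$. The symbols correspond as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccccccccc}
\text{here}&\mu_0&\ell&\mu&b/B&\lambda_t/\Lambda_t&x&z&y&y^t&z^t&x^t\\\hline
\text{there}&M_0&L_k^s&M_k^{t,s}&\gamma_k^s&\alpha_k^{t,s}&\overline x_{k-1}&x_{k-1}&\underline x_k^s&\underline x_k^{t,s}&x_k^{t,s}&\overline x_k^{t,s}
\end{array}
\]
Write $\gamma=b/B$ and $\alpha_t=\lambda_t/\Lambda_t$, and let $\mu_t$ be the value of $\mu$ at step $t$. Then
\[
\ell\gamma^2=1/B,\qquad1-\gamma=A/B,\qquad\mu_t\alpha_t^2=\ell/\Lambda_t,\qquad1-\alpha_t=\Lambda_{t-1}/\Lambda_t.
\]
So $\gamma=1$ for $k=1$ and $\alpha_1=1$. Afterwards, $\ell\gamma^2$ is $1-\gamma$ times its value at the previous outer iteration, and $\mu_t\alpha_t^2=(1-\alpha_t)\mu_{t-1}\alpha_{t-1}^2$. These are the recursions that define $\gamma$ and $\alpha_t$ in \cite{wu}. The termination rule $\mu_t\alpha_t^2=\ell$ used there is $\Lambda_t=1$, and the tolerance $\gamma\alpha_t\varepsilon/2$ is $\theta_t\varepsilon/2$.

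The two proximal coefficients of \cite{wu} are
\[
\ell\gamma=\frac1b\qquad\text{and}\qquad\ell\gamma\,\frac{1-\alpha_t}{\alpha_t}+\gamma\mu_t\alpha_t=\frac{1+\Lambda_{t-1}}{b\lambda_t},
\]
so multiplying the subproblem there by $b\lambda_t$ gives \eqref{eq:prox}. The auxiliary average $\tilde x_k^{t,s}$ is not needed, because $\overline x_k^{t,s}=P(\tilde x_k^{t,s})$ and $P$ is affine.

Finally, the inner search in \cite{wu} starts from $\max\{\mu_0,\ell\}$, which is line~\ref{line:clip} for $t=1$. After a step with $\Lambda_t<1$, it tests whether keeping $\mu_t$ would give $\mu_t\alpha_{t+1}^2\le\ell$. This means $\Lambda_{t+1}\ge1$, or equivalently $\mu_t\le\ell/(1-\Lambda_t)^2$. In that case it replaces $\mu_t$ by $\ell(\mu_t\alpha_t^2)^2/(\mu_t\alpha_t^2-\ell)^2=\ell/(1-\Lambda_t)^2$, and otherwise it keeps $\mu_t$. This is again line~\ref{line:clip}.

\end{document}
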